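# Unpaired Modalities without Conditional Independence: A Sharp 45° Threshold for the "Law" of the Unconscious Contrastive Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained on pairs $(A,B)$ and $(B,C)$ are routinely used to compare $A$ with $C$. Che and Eysenbach (2025) justify this practice from three assumptions: conditional independence given $B$, exact critics, and uniform representations. This paper determines what survives when the first assumption is removed and the other two hold exactly. In every dimension $d\ge256$, the two paired distributions are compatible with $A$ and $C$ being exactly independent if and only if the mean angle between paired representations is at least $45^\circ$. The critical inverse temperature lies between $\sqrt2(d-2)$ and $\sqrt2d$, far above the values used in practice. At practical values the "Law" can even be reversed. We also compute the limiting minimax retrieval error when conditional independence is violated by a prescribed amount, and show that direct comparison attains it.

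## 1 Introduction

The "Law" of the Unconscious Contrastive Learner (Che and Eysenbach, 2025) says that the probability ratio between two unpaired modalities increases with the inner product of their representations. Two of its assumptions concern the paired distributions. The remaining one, that $A$ and $C$ are independent given the bridge $B$, cannot be checked with any amount of paired data. Che and Eysenbach defend it with an example in which the pairs do not determine $p(C\mid A)$. In that example the bridge is independent of each of the other modalities. How good must a bridge be before it guarantees something on its own?

Our analysis rests on two ideas. The *first* is that rotational symmetry turns the question into one about random spherical triangles with prescribed side distributions. The triangle inequality then shows that a mean angle below $45^\circ$ forces dependence. The *second* gives the converse, which is the hard direction. At $45^\circ$ almost every triangle must be degenerate, so two skewed random angles must add up to a prescribed symmetric one, including in the extreme tails. We build this coupling by splitting a difference of densities into step functions and subdividing each until it can be realized.

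The main contribution is the resulting exact threshold (Theorem 1). On one side of it, a rule based on inner products beats chance for every joint distribution. On the other side, there is a joint distribution on which no method beats chance. The second part of the paper quantifies the cost of partial violations (Theorem 2).

## 2 Related Work

Systems such as ImageBind (Girdhar et al., 2023) align many modalities through one bridge, and later work adds training objectives to strengthen the unpaired links (Xie et al., 2026). The assumptions of Che and Eysenbach (2025) draw on the density-ratio view of contrastive learning (Poole et al., 2019) and on its geometry (Wang and Isola, 2020).

Sufficient conditions for transitivity are well known. Positive correlation is transitive when the two squared correlations sum to more than one (Langford et al., 2001), and Mashiah et al. (2026) bound cross-modal kernel alignment with an angular triangle inequality. Such arguments do not say whether a bad joint distribution with the given pair distributions exists when the condition fails.

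That existence question belongs to the theory of joint mixability, which asks when given distributions can be coupled to have a constant sum. Criteria are known for monotone and for symmetric unimodal densities (Wang and Wang, 2016), and for certain sums of two uniform variables (Mao et al., 2019). For $d\ge3$ our densities fall in none of these classes, and we use the monotone case as a building block. We also borrow decomposition into divided differences (Karlin and Studden, 1966) and knot insertion for splines (Boehm, 1980). Theorem 2 uses standard random-coding arguments on the sphere (Shannon, 1959).

## 3 Preliminaries

### 3.1 Problem statement

Encoders map $A,B,C$ to unit vectors $\phi_A,\phi_B,\phi_C\in\mathbb S^{d-1}$, where $d\ge2$. The critic is $\beta\,\phi^\top\phi'$, with inverse temperature $\beta>0$. Che and Eysenbach state their result with $\beta=1$.

In *retrieval*, a rule sees $A$ and a randomly ordered gallery of $N\ge2$ items. One item is the partner $C$, and the others are independent draws from $p(C)$. The rule must identify the partner. If $A$ and $C$ are independent, every rule succeeds with probability $1/N$.

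### 3.2 Key assumptions

We keep the numbering of Che and Eysenbach.

**Assumption 1.** $A\perp C\mid B$.

**Assumption 2.** $\frac{p(A,B)}{p(A)p(B)}\propto e^{\beta\phi_A^\top\phi_B}$ and $\frac{p(B,C)}{p(B)p(C)}\propto e^{\beta\phi_B^\top\phi_C}$.

**Assumption 3.** Each of $\phi_A,\phi_B,\phi_C$ is uniform on the sphere.

We call a joint distribution, together with its encoders, *admissible* if it satisfies Assumptions 2 and 3. Put $m=d-2$. Under any admissible distribution, both $\angle(\phi_A,\phi_B)$ and $\angle(\phi_B,\phi_C)$ have the von Mises–Fisher angle density
$$f_\beta(\alpha)\propto \sin^m\alpha\;e^{\beta\cos\alpha},\qquad 0\le\alpha\le\pi .$$
Its mean $\theta_d(\beta)$ decreases strictly from $\pi/2$ to $0$ as $\beta$ grows. Define $\beta_d$ by $\theta_d(\beta_d)=\pi/4$.

## 4 What the Paired Distributions Force

### 4.1 Reduction to random triangles

The first step reduces our constructions to three real random variables.

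**Lemma 1.** *Let $\Theta_1,\Theta_2,\Theta_3$ be the sides of a random, possibly degenerate, triangle in $\mathbb S^{d-1}$. Suppose $\Theta_1,\Theta_2\sim f_\beta$ and $\Theta_3\sim f_\eta$ for some real $\eta$. Then some admissible distribution has $p(C\mid A)/p(C)\propto e^{\eta\phi_A^\top\phi_C}$.*

*Proof.* Apply an independent Haar-distributed orthogonal matrix to the triangle. Let $A,B,C$ be its vertices, with $B$ opposite $\Theta_3$, and use identity encoders. An orthogonally invariant distribution of two unit vectors is determined by the distribution of their angle. So each of the three pairs has the required distribution. ∎

### 4.2 Building intuition with isosceles triangles

When $\beta$ is small compared with $d$, there is enough freedom to reverse the "Law."

**Lemma 2.** *Let $d\ge3$, $\eta\ge0$ and $\beta+4\eta\le d-2$. Then some admissible distribution has*
$$\frac{p(C\mid A)}{p(C)}\propto e^{-\eta\,\phi_A^\top\phi_C}.$$

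At the values $d=512$, $\beta=100$ used by CLIP (Radford et al., 2021), we may take $\eta=100$. Assumptions 2 and 3 then allow $A$ and $C$ to be anti-aligned exactly as strongly as each is aligned with $B$.

*Proof.* Let $\Theta\sim f_\beta$ and $\Theta_3\sim f_{-\eta}$. On $(0,\pi/2)$, the ratio of the densities of $\Theta_3/2$ and $\min(\Theta,\pi-\Theta)$ is proportional to $c^me^{-2\eta c^2}/\cosh\beta c$, where $c=\cos\alpha$. Its logarithmic derivative in $c$ is at least $m-4\eta-\beta\ge0$. Hence the first variable is stochastically smaller, and we can couple them so that $\Theta_3\le2\min(\Theta,\pi-\Theta)$. This is the condition for a triangle with sides $\Theta,\Theta,\Theta_3$ to exist in $\mathbb S^2$. Apply Lemma 1. ∎

With $\eta=0$ this gives independence for $\beta\le d-2$. Reaching the true threshold takes a different construction.

### 4.3 The 45° threshold

**Theorem 1.** *For every $d\ge2$ we have $\sqrt2(d-2)<\beta_d\le\sqrt2\,d$. Moreover:*

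*(a) If $\beta>\beta_d$, there is a randomized rule, using only inner products between the query and the gallery, that succeeds under every admissible distribution with probability at least*
$$\frac1N\Big(\frac32-\frac{2\theta_d(\beta)}{\pi}\Big)>\frac1N .$$

*(b) If $\beta\le\beta_d$, and $d=2$ or $d\ge256$, there is an admissible distribution under which $A$ and $C$ are independent.*

The theorem says exactly when Assumption 1 can be dropped without losing every guarantee. Part (b) applies to all methods, including the LogSumExp method of Che and Eysenbach with unlimited bridge samples. Its core is the following lemma, proved in Appendices A and B.

**Lemma 3.** *Let $d=2$ or $d\ge256$. There are random variables $\Theta_1,\Theta_2\sim f_{\beta_d}$ with $\Theta_1+\Theta_2\sim f_0$.*

*Proof of Theorem 1.* We first locate $\beta_d$. If $\beta\le\sqrt2m$ and $0<t<\pi/4$, then
$$\log\frac{f_\beta(\pi/4+t)}{f_\beta(\pi/4-t)}=2m\operatorname{artanh}(\tan t)-\sqrt2\beta\sin t\ge0 .$$
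There is also mass beyond $\pi/2$, so the mean exceeds $\pi/4$. Thus $\beta_d>\sqrt2m$.

Next, $\alpha\le\pi/4+1-\sqrt2\cos\alpha$ on $[0,\pi]$, as one checks at the two local minima $\pi/4$ and $\pi$ of the difference. So $\mathbb E\cos\Theta\le1/\sqrt2$ for $\Theta\sim f_{\beta_d}$. The bound of Amos (1974),
$$\mathbb E_{f_\beta}\cos\Theta=\frac{I_{d/2}(\beta)}{I_{d/2-1}(\beta)}\ge\frac{\beta}{d/2+\sqrt{\beta^2+d^2/4}},$$
now gives $\beta_d\le\sqrt2d$.

(a) Let $\alpha_i$ be the angle between the query and item $i$, and let $\bar\alpha$ be the average of these angles. Choose item $i$ with probability $\frac1N+\frac{\bar\alpha-\alpha_i}{\pi(N-1)}$, which is nonnegative. A distractor has mean angle $\pi/2$. By the triangle inequality, the partner has mean angle at most $2\theta_d(\beta)$. Taking expectations gives the bound.

(b) For $\beta=\beta_d$, lay the two angles of Lemma 3 end to end on a great circle and apply Lemma 1 with $\eta=0$.

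For $\beta<\beta_d$ we add noise, using the classical link between von Mises–Fisher distributions and Brownian motion (Pitman and Yor, 1981). Start a Brownian motion at $0\in\mathbb R^d$ with unit drift $\mu$. Let $\sigma_r$ be the time at which it reaches radius $r$, and let $Y_r$ be its direction at that time. Relative to zero drift, the path stopped at $\sigma_r$ has density $\exp(r\mu^\top Y_r-\sigma_r/2)$. With zero drift, $Y_r$ is uniform and independent of $\sigma_r$. So with drift $\mu$, the density of $Y_r$ is proportional to $e^{r\mu^\top y}$.

The path density at $r=\beta_d$ involves $\mu$ only through $\mu^\top Y_{\beta_d}$. Therefore the conditional distribution of $Y_\beta$ given $Y_{\beta_d}$ does not depend on $\mu$. Apply this Markov kernel independently to $A$ and to $C$ in the critical construction. They stay independent, and both pairs now have inverse temperature $\beta$. ∎

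## 5 A Minimax Rule for When Assumption 1 Partly Fails

We now measure the violation of Assumption 1 by $I(A;C\mid B)$ and let the dimension grow. Fix $\theta\in(0,\pi/2)$ and set $\beta=d\cos\theta/\sin^2\theta$. By Laplace's method, $f_\beta$ concentrates at $\theta$.

Write $J(s)=-\frac12\log(1-s^2)$. For fixed $s\in(0,1)$, a coordinate of a uniform unit vector in dimension $d$ or $d-1$ has both density and upper tail $e^{-dJ(s)+o(d)}$ at $s$.

**Theorem 2.** *Let $0<r<\cos^2\theta$ and $\varepsilon\in[0,\infty]$. Put $N=\lceil e^{dJ(r)}\rceil$ and $\tau=(\cos^2\theta-r)/\sin^2\theta$. As $d\to\infty$, the minimax retrieval error over admissible distributions with $I(A;C\mid B)\le\varepsilon d$ tends to*
$$\begin{cases}0,&\tau>1,\\ \min\{1,\ \varepsilon/J(\tau)\},&\tau<1.\end{cases}$$
*Choosing the largest inner product attains this limit. The lower bound holds even for rules that know the joint distribution.*

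The condition $\tau>1$ means $r<\cos2\theta$. So for $\theta<45^\circ$, direct comparison handles galleries of size up to $(\sin2\theta)^{-d}$, to exponential order, with no independence assumption. No method can guarantee more.

*Proof.* Let $\Theta_1,\Theta_2$ be the two paired angles. Define $Z\in[-1,1]$ by the spherical law of cosines,
$$\phi_A^\top\phi_C=\cos\Theta_1\cos\Theta_2-Z\sin\Theta_1\sin\Theta_2 .$$
For admissible $P$, let $P^\circ=p(B)p(A\mid B)p(C\mid B)$, so that $\mathrm{KL}(P\|P^\circ)=I(A;C\mid B)$. Under $P^\circ$, the tangent directions from $\phi_B$ to $\phi_A$ and to $\phi_C$ are independent and uniform. Hence $Z$ is distributed as a coordinate of a uniform vector in $\mathbb S^{d-2}$. It is independent of each of the pairs $(\Theta_1,\Theta_2)$, $(\phi_A,\phi_B)$ and $(\phi_B,\phi_C)$.

*Upper bound.* Suppose $\tau<1$ and fix $s\in(0,\tau)$. Data processing gives
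$$P(Z>s)\le\frac{\varepsilon d+\log2}{-\log P^\circ(Z>s)}=\frac{\varepsilon}{J(s)}+o(1).$$
On $\{Z\le s\}$, the partner's inner product is at least $r+(\tau-s)\sin^2\theta-o_P(1)$. By a union bound, all distractors have inner product at most $r+o_P(1)$. Both estimates are uniform in $P$. Let $s\uparrow\tau$. If $\tau>1$, take $s=1$, so that $Z\le s$ always holds.

*Lower bound.* Suppose $\tau<1$ and $\varepsilon>0$, and use identity encoders. Fix $s\in(\tau,1)$ with $r'=\cos^2\theta-s\sin^2\theta\in(0,r)$. The distribution $P^s=P^\circ(\,\cdot\mid Z\ge s)$ is admissible, by the independence properties above. So is $P=\lambda P^s+(1-\lambda)P^\circ$. By convexity, $\mathrm{KL}(P\|P^\circ)\le\lambda dJ(s)+o(d)$. Any fixed $\lambda<\min\{1,\varepsilon/J(s)\}$ therefore meets the budget for large $d$.

For small $\eta>0$, let $E$ be the event that $|\Theta_1-\theta|$, $|\Theta_2-\theta|$ and $|\phi_A^\top\phi_C-r'|$ are all at most $\eta$. Then $P^s(E)\to1$. Under $P^s$, the density of $Z$ given $\Theta_1,\Theta_2$ is at most $e^{o(d)}$. The same bound follows for the density of $\phi_A^\top\phi_C$ restricted to $E$.

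By rotational invariance, the distribution of $(A,C)$ restricted to $E$ is thus at most $e^{dJ(r'+\eta)+o(d)}$ times the product of uniform distributions. Every rule succeeds under $P^s$ with probability at most
$$P^s(E^c)+e^{dJ(r'+\eta)+o(d)}/N,$$
which tends to zero when $r'+\eta<r$. Its error under $P$ is at least $\lambda-o(1)$. Let $\lambda$ increase to its bound, and then let $s\downarrow\tau$. ∎

## 6 Conclusion

Exact critics and uniform representations force a connection between unpaired modalities precisely when the mean paired angle is below $45^\circ$. For $d=512$ this requires $\beta>721$. At ordinary temperatures, they give no retrieval guarantee without some assumption on the dependence between $A$ and $C$ given $B$.

**Limitations.** We have not proved Theorem 1(b) for $3\le d\le255$. There, Lemma 2 and Theorem 1(a) place the threshold between $d-2$ and $\beta_d\le\sqrt2d$. Theorem 2 is asymptotic and omits the boundary case $\tau=1$. All results are worst-case consequences of the assumptions and do not describe any particular dataset.

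## A Construction of the Critical Coupling

We use the centered angle $t=\alpha-\pi/4$, which ranges over $\mathcal I=[-\pi/4,3\pi/4]$. Let $F$ be proportional to the density of $\Theta-\pi/4$ for $\Theta\sim f_{\beta_d}$. Let $G$ be proportional to the density of $\Theta_0/2-\pi/4$ for $\Theta_0\sim f_0$. We scale them so that $F(0)=1$ and $\int G=\int F$. Both have mean zero.

### A.1 Midpoint pairs

Call $(F_1,G_1)$ a *midpoint pair* if some finite measure on $\mathcal I^2$ has both marginal densities equal to $F_1$ and gives the average of the two coordinates density $G_1$. Lemma 3 states that $(F,G)$ is a midpoint pair.

Every pair $(G_1,G_1)$ with $G_1\ge0$ is a midpoint pair. Midpoint pairs are also closed under sums and integrals of finite total mass, because the corresponding pairs of probability measures form a weakly compact convex set.

We use the following theorem of Wang and Wang (2016). Distributions with nonincreasing densities on bounded supports $[a_i,b_i]$, and with means $\mu_i$, can be coupled to have a constant sum if and only if
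$$\sum a_i+\max(b_i-a_i)\le\sum\mu_i\le\sum b_i-\max(b_i-a_i).$$

**Lemma 4.** *Let $F_1$ be monotone on its support $[x_0,x_3]$, and let $G_1$ be constant on its support $[x_1,x_2]\subseteq[x_0,x_3]$. Suppose they have equal mass and equal mean, and that $x_1\le(x_0+x_3)/2\le x_2$. Then $(F_1,G_1)$ is a midpoint pair.*

*Proof.* By reflection, assume $F_1$ is nonincreasing. Normalize, and apply the theorem to $X_1,X_2\sim F_1$ and $-2Y$ with $Y\sim G_1$. The means sum to zero. The condition becomes
$$\max\{x_3-x_0,\ 2(x_2-x_1)\}\le2\min\{x_2-x_0,\ x_3-x_1\},$$
which holds by hypothesis. ∎

For $d=2$, $F$ is decreasing on $\mathcal I$ and $G$ is constant on $[-\pi/4,\pi/4]$, so Lemma 4 proves Lemma 3. **From now on, $m\ge254$.**

### A.2 The shape of $F-G$

Put $v=\cos t+\sin t$, $w=\cos t-\sin t$, $y=1-w$ and $k=\beta_d/\sqrt2=m+\delta$. The bounds on $\beta_d$, whose proof did not use Lemma 3, give $0<\delta\le2$. For a constant $\kappa>0$,
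$$F=v^me^{-ky},\qquad G=\kappa\cos^m(2t)\,\mathbf 1_{|t|\le\pi/4}.$$
Let $D=F-G$. It is $C^1$, vanishes at both ends of $\mathcal I$, and has zero mass and mean. So $D'$ is orthogonal to all polynomials of degree at most two.

**Lemma 5.** *In the interior of $\mathcal I$, $D'$ has exactly three zeros. They satisfy $z_0<0<z_1<z_2<\pi/4$, and the signs of $D'$ are $+,-,+,-$.*

*Proof.* Orthogonality forces at least three sign changes, so it suffices to bound the number of zeros. Since $v^2=2-w^2$ and $vw=\cos2t$,
$$F'=\frac Fv\,(kw^2+mw-2k),\qquad G'=\frac{2mG}{vw}\,(w^2-1).$$
The quadratic has roots $w_+\in(1,\sqrt2)$ and $-2/w_+$. Hence $D'<0$ for $w\le0$ and for $1\le w\le w_+$. Elsewhere $q=F'/G'$ is positive, and
$$\frac{d\log q}{dw}=k-\frac{m-1}w+\Big[\frac1{w-w_+}-\frac1{w-1}\Big]-\Big[\frac1{w+1}-\frac1{w+2/w_+}\Big].$$
For $w>w_+$, we have $k-(m-1)/w>1$, the first bracket is positive, and the second is below $1/2$. So $q$ increases with $w$, and $q=1$ at most once. For $0<w<1$, the first bracket increases and the second decreases. So $\log q$ is strictly convex, and $q=1$ at most twice. ∎

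Let $\lambda_0,\dots,\lambda_3$ be the restrictions of $|D'|\,dt$ to the four intervals, from left to right. Put $L=D(z_0)$, $M=-D(z_1)$ and $R=D(z_2)$. The four masses are $L$, $L+M$, $M+R$ and $R$.

### A.3 Splitting into step functions

A *piece* is a compactly supported step function with jumps $+\omega_0,-\omega_1,+\omega_2,-\omega_3$ at knots $x_0<x_1<x_2<x_3$. We require $\omega_i>0$ and $\sum(-1)^i\omega_ip(x_i)=0$ for every polynomial $p$ of degree at most two. A piece thus has zero mass and mean. The solutions of these linear conditions are the multiples of $(V_0,\dots,V_3)$, where $V_i$ is the product of the pairwise distances among the three knots other than $x_i$.

Define the quadratic
$$Q(s)=\iint(x_2-x_1)(s-x_1)(s-x_2)\,\lambda_1(dx_1)\lambda_2(dx_2).$$
It is positive and decreasing for $s\le z_0$, and positive and increasing for $s\ge z_2$. By antisymmetry, $\int Q\,d\lambda_1=\int Q\,d\lambda_2=0$. Since $\int QD'=0$, the measures $Q\lambda_0$ and $Q\lambda_3$ have equal mass. Let $\Pi(dx_0,dx_3)$ be their decreasing coupling, so that
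$$\int_{-\pi/4}^{x_0}Q\,d\lambda_0=\int_{x_3}^{3\pi/4}Q\,d\lambda_3.\tag{1}$$

Give each quadruple of knots the weights $\omega_i=V_i/(Q(x_0)Q(x_3))$, and integrate the resulting pieces against $\Pi\otimes\lambda_1\otimes\lambda_2$. By the definition of $Q$, the outer jumps integrate to $\lambda_0$ and $\lambda_3$. For $i=1,2$, the weight $\omega_i$ does not involve $x_i$, so these jumps integrate to $c_i\lambda_i$ for constants $c_i$.

Comparing with $D'$ shows that $(c_1-1)\lambda_1-(c_2-1)\lambda_2$ has zero mass and mean. The barycenters of $\lambda_1$ and $\lambda_2$ differ, so $c_1=c_2=1$. Thus the pieces integrate to $D$.

### A.4 Balancing the pieces

Call a piece $\Delta$ *balanced* if $x_1\le(x_0+x_3)/2\le x_2$. Define its *cost* to be $K_\Delta=\min(\omega_1,\omega_2)\mathbf 1_{[x_1,x_2]}$. Then $\Delta+K_\Delta$ has just two steps, of heights $\omega_0$ and $\omega_3$, so it is monotone on its support. By Lemma 4, $(\Delta+K_\Delta,K_\Delta)$ is a midpoint pair.

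If $(x_0+x_3)/2>x_2$, we make a *right step*. Choose $s\in[(x_0+x_3)/2,\,x_3)$. Subtract the piece with knots $x_0,x_1,s,x_3$ and the same weight at $x_3$. This piece is balanced. The remainder has knots $x_0,x_1,x_2,s$, and its weight at $x_2$ is unchanged, so it is again a piece. Its weights at $x_0$ and $x_1$ have decreased. Testing the subtracted piece against $(t-x_0)(t-x_1)$ shows that the weight at $s$ is
$$\omega_3\,\frac{(x_3-x_0)(x_3-x_1)}{(s-x_0)(s-x_1)}\le\omega_3\Big(\frac{x_3-z_1}{s-z_1}\Big)^2.\tag{2}$$
The subtracted piece has cost supported on $[x_1,s]$. The height of this cost is at most (2), and also at most the decrease in $\omega_1$. If $(x_0+x_3)/2<x_1$, we make the mirror-image *left step*.

We take $s=(z_1+x_3)/2$ in right steps and $s=(z_1+x_0)/2$ in left steps, with one exception. Call an original piece *far* if $x_3\ge1$. Its midpoint $(x_0+x_3)/2$ exceeds $0.1$, and hence exceeds $z_1$ by (7) below. If a far piece is unbalanced, its first step is therefore a right step, and in that step we take $s=(x_0+x_3)/2$.

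Each step at least halves the distance from an outer knot to $z_1$, while $x_1<z_1<x_2$ stay fixed. So the remainder is balanced after finitely many steps.

Let $K$ be the total cost of all resulting balanced pieces, integrated as in Section A.3. Then $(D+K,K)$ is a midpoint pair. **It remains to prove $K\le G$.** Adding $(G-K,G-K)$ then gives $(F,G)$ and proves Lemma 3.

Fix $t>z_1$. For one original piece, the left steps and the final remainder together cost at most $\omega_2\mathbf 1_{t\le x_2}$. The right steps together cost at most $\omega_1$. They can also be bounded by iterating (2), since intervening left steps only lower the right-hand weight. With $t_j=z_1+2^j(t-z_1)$, integration gives
$$K(t)\le\lambda_2((t,\infty))+\min\{L+M,\ S_+(t)+S_{\rm far}(t)\},\tag{3}$$
where
$$S_+(t)=\sum_{j\ge1:\ t_j<1}4^jF(t_j),\qquad S_{\rm far}(t)=\frac43\Big(\frac{3\pi/4}{t-z_1}\Big)^2\lambda_3\{x_3\ge1:\ x_0+x_3\ge2t\}.$$
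Indeed, for a piece that is not far, the $j$th right step costs at most $4^j\omega_3$ and reaches $t$ only if $x_3\ge t_j$. Also $\lambda_3([t_j,\infty))\le F(t_j)$. For a far piece, a right step reaches $t$ only if $x_0+x_3\ge2t$, and the bounds (2) form a geometric series. Here $x_0$ is the function of $x_3$ defined by (1).

In the same way, for $t<z_1$,
$$K(t)\le\lambda_1((-\infty,t))+\min\{M+R,\ S_-(t)\},\qquad S_-(t)=\sum_{j\ge1}4^j\lambda_0((-\infty,t_j]).\tag{4}$$

Subtracting the first term of (3) or (4) from $G$ leaves
$$H=\begin{cases}F-L&\text{on }[z_0,z_1),\\ F-R&\text{on }(z_1,z_2],\\ G&\text{outside }[z_0,z_2].\end{cases}$$
We must show that the minimum in (3) or (4) is at most $H(t)$.

## B Bounding the Cost

### B.1 Elementary estimates

Write $F=e^{-mh-\delta y}$ and $G=\kappa e^{-m\gamma}$, where $h=y-\log v$ and $\gamma=-\log\cos2t$. We have $h(0)=h'(0)=0$ and $h''(0)=3$. Also $h'''=-v-4w/v^3<0$ on $(-\pi/4,1]$. So $h/t^2$ and $h'/t$ decrease there, with values $1.5$ and $3$ at zero. Likewise $\gamma/t^2$ and $\gamma'/t$ increase with $|t|$, from the values $2$ and $4$. Evaluating at endpoints gives these bounds.

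| Range | Bound |
|---|---|
| $-0.048\le t\le0$ | $h\le1.55t^2$ |
| $0\le t\le0.12,\ 0.141,\ 0.225,\ 1$ | $h/t^2\ge1.40,\ 1.39,\ 1.33,\ 0.97$, respectively |
| $\lvert t\rvert\le0.12,\ \pi/8,\ 0.503$ | $\gamma/t^2\le2.02,\ 2.25,\ 2.48$, respectively |
| $0\le t\le0.076$ | $h'\ge0.69\gamma'$ |

We also use $y\ge t$ on $\mathcal I$, and $y\le t+t^2/2$ for $t\ge0$.

**Normalization.** We claim that
$$1.15\le\kappa\le1.16,\qquad G\le1.17F.\tag{5}$$
The Wallis integral $W(n)=\int_{-\pi/2}^{\pi/2}\cos^n$ satisfies $2\pi/(n+1)\le W(n)^2\le2\pi/n$, and $\kappa=2\int F/W(m)$. Since $1-\cos t\le\gamma/4$,
$$\sqrt{F(t)F(-t)}\ge(\cos2t)^{(3m+2)/4}\qquad(|t|<\pi/4).$$
Hence $\kappa^2\ge4m/(3m+6)\ge1.15^2$.

For the upper bound, change variables to get $\int F\,dt=\int(1+2y-y^2)^{(m-1)/2}e^{-ky}\,dy$. On the range of $y$,
$$\tfrac12\log(1+2y-y^2)-y\le\tfrac{27}{49}\big(\log(1+\tfrac73y)-\tfrac73y\big).$$
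This holds because the right side minus the left vanishes at zero and has derivative $\frac23y^3/[(1+2y-y^2)(1+\frac73y)]$. Put $n=27(m-1)/49$ and $p=3(\delta+1)/7\in[3/7,9/7]$. Then
$$\int F\le\frac37\,\frac{e^{n+p}\,\Gamma(n+1)}{(n+p)^{n+1}}\le\frac37\sqrt{\frac{2\pi}n}.$$
The last step uses Stirling's bound and $p+\frac1{12n}\le(n+1)\big(\frac pn-\frac{p^2}{2n^2}\big)\le(n+1)\log(1+\frac pn)$. So $\kappa^2\le\frac{4(m+1)}{3(m-1)}\le1.16^2$.

Finally, $G/F=\kappa w^me^{k(1-w)}$ is largest at $w=m/k$, where it is at most $\kappa e^{\delta^2/2m}\le1.17$. This proves (5).

**Left envelope.** For $t\le0$,
$$F(t)\le e^{-1.5mt^2+2|t|}\le e^{10/m}e^{-1.4mt^2}\le1.041\,e^{-1.4mt^2}.\tag{6}$$

**Location of the zeros.** At $t=1.5/m$,
$$|F'|\le3mt+2v<6.6,\qquad|G'|\ge1.15\cdot4mt\,e^{-2.02mt^2}>6.7 .$$
At $t=1.2/\sqrt m\le0.0753$,
$$|F'|/|G'|\ge0.69\,e^{0.72-2t-t^2}/1.16>1.$$
By Lemma 5,
$$z_1<1.5/m,\qquad z_2<1.2/\sqrt m\le0.0753.\tag{7}$$

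### B.2 The center

Put $T=0.75/\sqrt m\le0.0471$. The table gives $F\ge0.39$ on $[-T,T]$. By (5), $M\le0.17F(z_1)\le0.17$.

For $|t|\le0.12$, put $u=e^{-1.4mt^2}$ and $a=2.02/1.4$. Then $G\ge1.15u^a$ and $F\le cu$, where $c=1$ for $t\ge0$ and $c=1.041$ for $t\le0$. Now
$$\max_{u\ge0}\,(cu-1.15u^a)=c\Big(1-\frac1a\Big)\Big(\frac c{1.15a}\Big)^{1/(a-1)} .$$
This gives $R\le0.098$ and $L\le0.112$. (If $z_0<-0.12$, then (6) gives $L<0.01$ directly.)

So $L+M+R\le0.38<F$ on $[-T,T]$. We have $H\ge F-R$ to the right of $z_1$, and $H\ge F-L$ to its left. The first entries of the minima in (3) and (4) therefore give $K\le G$ on $[-T,T]$.

### B.3 The left tail

Let $t\le-T$. We have
$$3\gamma'-4h'=\frac{2(w-1)^2(2w+3)}{vw}\ge0 .$$
Also $\delta v\le2$ and $-m\gamma'\ge3\sqrt m>47$. Hence $F'/F\ge0.7\,G'/G>0$ on $(-\pi/4,-T]$.

If $z_0\le t$, the equality $F'(z_0)=G'(z_0)$ gives $G(z_0)\ge0.7F(z_0)$. So $L\le0.3F(z_0)\le0.3F(t)$, and $H(t)\ge0.7F(t)\ge0.59G(t)$ by (5). If $t<z_0$, then $H(t)=G(t)$.

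Since $t_j\le2^jt$, the sum $S_-(t)$ vanishes for $t\le-\pi/8$. For $-\pi/8<t\le-T$, use $\lambda_0((-\infty,s])=D(\min(s,z_0))$ together with (6):
$$S_-(t)\le4.2\,e^{-5.6mt^2}\le\frac{4.2}{1.15}\,e^{-(5.6-2.25)\cdot9/16}\,G(t)\le0.56\,G(t).$$
Thus $S_-\le H$.

### B.4 The right tail

Let $t\ge T$. By (7), $z_1\le0.126t$.

**Far pieces.** On $(-\pi/4,z_0)$, the density of $Q\lambda_0$ is $Q\cdot(q-1)\cdot G'$. The factors $Q$ and $q-1$ are positive and decreasing there, and so is $G'(s)/(s+\pi/4)^{m-1}$. With $\ell=x_0+\pi/4$, the fraction of the mass of $Q\lambda_0$ to the left of $x_0$ is therefore at least $(4\ell/\pi)^m$.

For $x_3\ge1$, the fraction of the mass of $Q\lambda_3$ to the right of $x_3$ is at most
$$\frac{Q(3\pi/4)\,F(x_3)}{Q(0.9)\,F(0.9)}\le\Big(\frac{\pi/2}{0.9-\pi/4}\Big)^2\frac{F(x_3)}{F(0.9)}\le188\Big(\frac{\psi}{0.439}\Big)^m,$$
where $\psi=e^{-h(x_3)}$ and we used $e^{-h(0.9)}\ge0.439$. The two fractions are equal by (1), so $\ell\le1.85\psi$.

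Put $\xi=3\pi/4-x_3$, so that $\psi=\sqrt2\sin\xi\;e^{-1-\sqrt2\cos\xi}$. The ratio $\psi/\xi$ increases on $(0,\pi/2]$, because $1/\xi-\cot\xi\le\tan(\xi/2)\le\sin\xi$. Evaluating it at $x_3=1$ gives $\xi\ge3.6\psi$. Thus $x_0+x_3=\pi/2-(\xi-\ell)$ lies in $(0,\pi/2)$, and
$$\cos(x_0+x_3)=\sin(\xi-\ell)\ge\tfrac2\pi\cdot1.75\,\psi\ge1.1\,\psi .$$
If $x_0+x_3\ge2t$, it follows that $F(x_3)\le\psi^m\le1.1^{-m}G(t)$. Since $\lambda_3=-F'\,dt$ beyond $\pi/4$, the $\lambda_3$-mass of such $x_3$ is also at most $1.1^{-m}G(t)$. Therefore
$$S_{\rm far}(t)\le20m\cdot1.1^{-m}G(t)\le10^{-6}G(t).$$

**The other pieces.** We have $t_1\ge1.87t$ and $t_{j+1}\ge1.93t_j$. Consecutive terms of $S_+$ have ratio at most
$$4\exp\big(-(0.97\cdot1.93^2-1.5)\,mt_j^2\big)\le0.063 .$$
So $S_+(t)\le4.3F(1.87t)$. There are four ranges.

1. Suppose $T\le t\le z_2$. At $z_2$ we have $|F'|=|G'|$ and $|F'|/F\ge0.69|G'|/G$. So $R\le0.31F(z_2)\le0.31F(t)$, and $H(t)\ge0.69F(t)$. On the other hand,
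$$S_+/F\le4.3\,e^{-(1.39\cdot1.87^2-1.5)\cdot9/16}\le0.66 .$$

2. Suppose $\max(T,z_2)\le t\le0.12$. Then $H=G$, and
$$S_+/G\le\tfrac{4.3}{1.15}\,e^{-(1.33\cdot1.87^2-2.02)\cdot9/16}\le0.86 .$$

3. Suppose $0.12\le t\le0.503$. Then $H=G$ and $mt^2\ge3.65$, so
$$S_+/G\le\tfrac{4.3}{1.15}\,e^{-(0.97\cdot1.87^2-2.48)\cdot3.65}\le0.14 .$$

4. Suppose $t>0.503$. Then $H=G$ and $t_1>1$, so $S_+=0$.

In every range $S_++S_{\rm far}\le H$, using (5) in the first. Hence $K\le G$ almost everywhere, which completes the proof of Lemma 3. ∎
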